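# Goal-Set Composition in Stochastic MDPs with the Optimal Approximation Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Terrés-Caballero and van Hoof showed that, in a deterministic MDP with $n$ goals, two extended value functions yield optimal policies for all $2^n$ tasks of the Boolean Task Algebra. We extend this result to finite stochastic MDPs and determine how much must be lost. Our method keeps one table of single-goal values, which it combines by a maximum, and one proportionally fair table, which it combines by a sum. Suppose that rewards are sparse and that each trajectory contains at most $D$ random transitions. Then the composed policy is within a factor $n^{1-2^{-D}}$ of optimal, for every task and from every state. The case $D=0$ is exact composition. Arbitrary step rewards are handled with logarithmically many tables. For every fixed $D$ the factor is optimal up to a constant among all representations with polynomially many bits per state, even with two actions. In contrast, composing the optimal Q-values of polynomially many solved tasks can lose a factor $\Omega(n/\log n)$ already at $D=1$.

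## 1 Introduction

An agent that has learned to reach several goals should be able to pursue any logical combination of them without further training. The Boolean Task Algebra (BTA) of Nangue Tasse et al. (2020) achieves this when the dynamics are deterministic. Terrés-Caballero and van Hoof (2026, Theorem 1) reduce the construction to two extended value functions. A Boolean expression is evaluated on goal sets, and the resulting set determines which of two stored slices to use for each goal.

Determinism matters because it lets the agent select its final goal in advance. Under random transitions, an action can be valuable because it reaches many desired goals, each with small probability. Terrés-Caballero and van Hoof (2026, Proposition 2) give an MDP with exponentially many actions in which every nonempty goal set has its own optimal action. This leaves open what a small representation can guarantee, and what it should store. We answer both questions in terms of the number of random transitions.

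**Contributions.**

1. We give a composition method for all finite MDPs (Theorem 1). It is exact under deterministic dynamics. With sparse rewards it uses two tables, together with the action sequences that realize the second, and loses at most $n^{1/2},n^{3/4},n^{7/8},\dots$ after one, two, three, … random transitions.
2. We show that solving more tasks cannot replace the second table (Proposition 1). After one random transition, goal-set composition and base-task composition can lose a nearly linear factor.
3. We prove a matching lower bound for every representation of polynomial size per state (Theorem 2). We also show that any constant-factor guarantee requires $2^{\Omega(n)}$ bits per state, even with two actions and one random transition.

## 2 Related work

**Zero-shot composition.** World value functions transfer exactly between goal-reaching tasks in deterministic environments (Nangue Tasse et al., 2022b). For stochastic dynamics, Nangue Tasse et al. (2022a) and Adamczyk et al. (2023) give additive bounds on the error of composition. Generalized policy improvement (GPI) performs at least as well as each policy in a library (Barreto et al., 2017), and our Lemma 2 is an argument of that type. Alegre et al. (2022, 2025) obtain optimality by growing a library or by training a meta-policy over it. Letcher et al. (2026) recover a transition model from Q-values. Planning in a recovered model uses information from unvisited states, and our lower bound does not cover it.

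**Sketches of set functions.** With sparse rewards, the optimal value at a fixed state is a maximum of additive functions of the goal set. Such functions have polynomial-size sketches with error $\tilde\Theta(\sqrt n)$ (Badanidiyuru et al., 2012; Balcan et al., 2012). The closest precursor of our construction is due to Ben-Tal et al. (2020). They dominate a down-closed convex set, within $O(\sqrt n)$, by a simplex formed from the coordinate vectors and one further point. The exponent $1/2$ for a single decision is therefore known. The new difficulty is that a value promised at one state must be earned using what is stored at later states. Our results show that acting is strictly harder than estimating values once $D\ge2$.

**Tools.** We use the Nash product and its first-order condition, known as proportional fairness (Nash, 1950; Kelly et al., 1998). Proposition 1 adapts the hidden-set idea behind value-query lower bounds (Badanidiyuru et al., 2012). Theorem 2 uses polynomial designs (Nisan and Wigderson, 1994) and the counting argument for simultaneous messages of Babai et al. (2003). Hiding an instance recursively among decoys is familiar from Alon et al. (2015).

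## 3 Framework of the Boolean Task Algebra under stochastic dynamics

**Task definition and assumptions.** Fix finite sets $\mathcal S$ and $\mathcal A$, a kernel $\rho$, a discount $\gamma\in(0,1]$, step rewards $r_{s,a}$, and a set $\mathcal G\subseteq\mathcal S$ of $n$ terminal goals. A task is a set $T\subseteq\mathcal G$ of desired goals. Desired goals pay $r_{\mathcal U}$ and the others pay $r_\varnothing<r_{\mathcal U}$. Negation, disjunction and conjunction are complement, union and intersection. We scale all rewards so that $r_{\mathcal U}-r_\varnothing=1$. If $\tau$ is the hitting time of $\mathcal G$, then

$$V^\pi_T(s)=\mathbb E^\pi_s\Big[\sum_{t<\tau}\gamma^t r_{s_t,a_t}+\gamma^\tau\big(r_\varnothing+\mathbf 1[s_\tau\in T]\big)\Big].$$

Terms containing $\gamma^\tau$ are zero when $\tau=\infty$.

For $\gamma=1$ we make the usual assumption: a goal can be reached from every state, and a policy that avoids $\mathcal G$ with positive probability has value $-\infty$. Call a policy *admissible* if it is stationary, deterministic and, when $\gamma=1$, terminates almost surely from every state. The Bellman equations hold, and each task has an admissible optimal policy (Bertsekas and Tsitsiklis, 1991).

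Rewards are *sparse* if $r_\varnothing$ and all $r_{s,a}$ are zero. A transition from $(s,a)$ is *random* if $\rho(\cdot\mid s,a)$ is not a point mass. The *depth* of the MDP is the largest number of random transitions on a trajectory, and may be infinite.

**Extended value functions.** The slice $\bar Q^*_T(\cdot,g,\cdot)$ is the optimal Q-function when $g$ pays its reward under $T$ and all other goals pay a fixed $\bar r_{\min}\le r_\varnothing$. This reward depends on $T$ only through $\mathbf 1[g\in T]$. Hence the slice-selection identities of Terrés-Caballero and van Hoof hold for every kernel. What fails under stochastic dynamics is the equation $Q^*_T=\max_g\bar Q^*_T(\cdot,g,\cdot)$, which turns slices into an optimal policy. Our first table is $Q^*_{\{g\}}(s,a)$, the extended value function of the universal task with $\bar r_{\min}=r_\varnothing$.

**Costs and gains.** We measure values relative to the empty task. Define the nonnegative quantities

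$$\kappa(s,a)=V^*_\varnothing(s)-Q^*_\varnothing(s,a),\qquad v_g(s)=V^*_{\{g\}}(s)-V^*_\varnothing(s),$$

$$C^\pi(s)=\mathbb E^\pi_s\sum_{t<\tau}\gamma^t\kappa(s_t,a_t),\qquad y^\pi_g(s)=\mathbb E^\pi_s\big[\gamma^\tau\mathbf 1[s_\tau=g]\big].$$

The identity $r_{s,a}=V^*_\varnothing(s)-\gamma\,\mathbb E V^*_\varnothing(s')-\kappa(s,a)$ telescopes along trajectories. A policy with $C^\pi(s)<\infty$ therefore has bounded expected partial returns, so it terminates almost surely if $\gamma=1$. Such a policy satisfies

$$V^\pi_T(s)=V^*_\varnothing(s)-C^\pi(s)+\sum_{g\in T}y^\pi_g(s),\qquad\text{and hence}\qquad y^\pi_g(s)\le v_g(s)+C^\pi(s).\tag{1}$$

For $s\notin\mathcal G$, the Bellman equation of the task $\{g\}$ becomes

$$v_g(s)=\max_a\Big\{-\kappa(s,a)+\gamma\sum_{s'}\rho(s'\mid s,a)\,v_g(s')\Big\}.\tag{2}$$

With sparse rewards, $V^*_\varnothing$, $\kappa$ and $C^\pi$ vanish. For a vector $z$ and $R\subseteq\mathcal G$ we write $z(R)=\sum_{g\in R}z_g$.

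## 4 A method for composition under stochastic dynamics

Single-goal values serve tasks whose reward is concentrated on a few goals. For the remaining tasks we store a second table, which spreads value over all goals as evenly as the dynamics allow.

**Definition 1 (Plans and budgets).** Fix an integer $L\ge1$. A *plan* at $s\notin\mathcal G$ is an action sequence $u=(a_0,\dots,a_{k-1})$, $1\le k\le L$, whose first $k-1$ transitions are deterministic and avoid $\mathcal G$. If it passes through $s_0=s,\dots,s_{k-1}$, put

$$\kappa(s,u)=\sum_{t<k}\gamma^t\kappa(s_t,a_t),\qquad P(s'\mid s,u)=\gamma^k\rho(s'\mid s_{k-1},a_{k-1}).$$

For sparse rewards, set $\mathcal B=\{0\}$, $\varepsilon=0$ and $\theta=1$. Otherwise choose any $\varepsilon>0$, and set $\theta=2$ and

$$\mathcal B=\{2^j\varepsilon:\ j=0,1,\dots,\lfloor\log_2(1+1/\varepsilon)\rfloor\}.$$

We keep one table for each *budget* $\beta\in\mathcal B$. Let $F=(F^\beta(s,g))$ be nonnegative tables that vanish for $s\in\mathcal G$. Let $\mathcal L_F(s)$ be the convex hull of the following functions of $R\subseteq\mathcal G$:

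$$0,\qquad v_g(s)\,\mathbf 1[g\in R]\quad(g\in\mathcal G),\qquad \sum_{g\in R}F^\beta(s,g)-\beta\quad(\beta\in\mathcal B).$$

These are the gains promised at $s$. For $s\notin\mathcal G$, let $\mathcal K_F(s)$ be the convex hull of their backups

$$-\kappa(s,u)+\sum_{s'}P(s'\mid s,u)\,\ell_{s'},\qquad u\text{ a plan at }s,\quad \ell_{s'}\in\mathcal L_F(s').\tag{3}$$

The vectors that can be promised at $s$ with budget $\beta$ form the set

$$X^\beta_F(s)=\big\{z\in\mathbb R^{\mathcal G}_{\ge0}:\ \text{some }\ell\in\mathcal K_F(s)\text{ has }z(R)-\beta\le\ell(R)\text{ for all }R\subseteq\mathcal G\big\}.$$

**Definition 2 (Fair tables).** Let $\mathcal G^\beta_s=\{g:v_g(s)+\beta>0\}$. The tables $F$ are *fair* if $F^\beta(s,\cdot)$ maximizes $\prod_{g\in\mathcal G^\beta_s}z_g$ over $X^\beta_F(s)$ for all $s\notin\mathcal G$ and $\beta\in\mathcal B$.

**Lemma 1.** *(Proof in Appendix A.1.)* Fair tables exist. For fair $F$ and $s\notin\mathcal G$, the vector $F^\beta(s,\cdot)$ is positive on $\mathcal G^\beta_s$. Every $z\in X^\beta_F(s)$ vanishes outside $\mathcal G^\beta_s$ and satisfies

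$$\sum_{g\in\mathcal G^\beta_s}\frac{z_g}{F^\beta(s,g)}\le n.\tag{4}$$

Fix fair tables. The functions in (3) lie in a space of dimension $n+1$. By Carathéodory's theorem, the function witnessing $F^\beta(s,\cdot)\in X^\beta_F(s)$ is a mixture of at most $n+2$ of them. We store the corresponding distribution $\mu^\beta_s$ over plans.

Given a Boolean expression, compute its goal set $T$. The empty task is already solved. For $T\ne\varnothing$, define

$$\hat V_T(s)=\max\Big\{\max_{g\in T}V^*_{\{g\}}(s),\ \ V^*_\varnothing(s)+\max_{\beta\in\mathcal B}\Big(\sum_{g\in T}F^\beta(s,g)-\beta\Big)\Big\}.\tag{5}$$

With sparse rewards, this is simply

$$\hat V_T(s)=\max\Big\{\max_{g\in T}V^*_{\{g\}}(s),\ \sum_{g\in T}F^0(s,g)\Big\}.$$

The *composed policy* $\hat\pi$ acts as follows. If a goal $g$ attains the maximum in (5), it takes one action that is greedy for $Q^*_{\{g\}}$. Otherwise it draws a plan from $\mu^\beta_s$ for a maximizing $\beta$ and executes it. It then evaluates (5) again at the new state.

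**Lemma 2.** *(Proof in Appendix A.1.)* For every nonempty $T$ and every $s$, $V^{\hat\pi}_T(s)\ge\hat V_T(s)$.

The guarantee depends on how long a competing policy leaves its final goal undecided.

**Definition 3.** Fix $T$ and an admissible policy $\pi$. A state is *settled* if $\pi$ can reach at most one goal of $T$ from it. In particular, goals are settled. Cut a trajectory of $\pi$ into *legs*, each of which ends after its first random transition or after $L$ steps, whichever comes first. Let $N=0$ if the initial state is settled. Otherwise let $N$ be the index, counting from 1, of the first leg that ends in a settled state.

**Theorem 1.** *(Proof in Appendix A.2.)* Let $\alpha_k=(\theta n)^{-(1-2^{-k})}$. The following hold for every nonempty $T\subseteq\mathcal G$ and every state $s$.

**(i)** If $s$ is settled for some admissible optimal policy of $T$, then
$$V^{\hat\pi}_T(s)=\hat V_T(s)=V^*_T(s).$$
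This applies to every state of a deterministic MDP.

**(ii)** Suppose that rewards are sparse, the depth is at most $D$, and $L$ is at least $|\mathcal S|$ or at least the maximal episode length. Then
$$V^{\hat\pi}_T(s)\ \ge\ \frac{V^*_T(s)}{n^{1-2^{-D}}}.$$

**(iii)** For arbitrary rewards, depth and $L$, every admissible $\pi$ satisfies
$$V^{\hat\pi}_T(s)\ \ge\ \mathbb E^\pi_s\Big[\sum_{t<\tau}\gamma^tr_{s_t,a_t}+\gamma^\tau\big(r_\varnothing+\alpha_N\mathbf 1[s_\tau\in T]\big)\Big]-\varepsilon.$$

With step costs, values can be negative and a ratio is not meaningful. Part (iii) says that the composed policy then competes with any admissible policy whose bonus for a desired goal is multiplied by $\alpha_N$. The step rewards of the competitor are unchanged.

**Computational cost.** The method stores $O(n(|\mathcal A|+L|\mathcal B|))$ numbers per state, and a decision takes $O(n|\mathcal B|)$ operations. For sparse rewards and $L=1$, the storage has the same order as two extended value functions and $\hat\pi$ is stationary. In that case $N$ counts the steps until a settled state.

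Computing $F$ does not require enumerating tasks. Each $\ell\in\mathcal K_F(s)$ has the form $\ell(R)=y(R)-c$ with $y\ge0$, and the $2^n$ constraints defining $X^\beta_F(s)$ are equivalent to

$$c+\sum_g(z_g-y_g)^+\le\beta.\tag{6}$$

Only the cheapest plan with a given length and last state–action pair is needed. After taking logarithms, each maximization in Definition 2 is thus a concave program of polynomial size. In an acyclic MDP, one backward pass of these programs gives $F$.

**Could more solved tasks replace the fair table?** Existing BTA methods combine optimal Q-values of previously solved tasks. The next result limits all such methods, even if the tasks are chosen with knowledge of the MDP.

**Proposition 1.** *(Proof in Appendix A.3.)* For all $n\ge3$ and $m\ge1$ there is an undiscounted sparse MDP of depth at most one with the following property. Take any tasks $R_1,\dots,R_m$, and any rule whose first action at $s$ depends only on $T$, the values $(Q^*_{R_i}(s,a))_{i,a}$ and internal randomness. Then for some $s$ and $T$ with $V^*_T(s)=1$, the rule earns $O(\log(2m)/n)$.

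In such an MDP every slice of every extended value function is a fixed affine function of some $Q^*_{\{g\}}$. Taking $m=n$ shows that goal-set composition and base-task composition can earn $O(\log n/n)$ where Theorem 1 guarantees $1/\sqrt n$.

**Can any other representation do better?** We now allow arbitrary stored information and arbitrary computation.

**Definition 4.** A *$b$-bit scheme* consists of an encoder and an agent. The encoder sees the whole MDP and attaches a $b$-bit label to each state. The agent knows $\mathcal S$, $\mathcal A$, $\mathcal G$ and $T$, but is not given $\rho$. It chooses actions from the entire history of visited states and their labels. Both may be randomized.

A label can hold the entries at $s$ of any finite-precision value functions, successor features or policies.

**Theorem 2.** *(Proof in Appendix A.4.)* Let $D,b\ge1$ and $n\ge2^{2^{D+1}}$. For every $b$-bit scheme and each bound below, there is an undiscounted sparse MDP with $n$ goals, two actions and depth at most $D$, together with $s$ and $T$ satisfying $V^*_T(s)=1$, on which the scheme earns at most

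**(i)** $\ 2^{6D^2}(4+\log_nb)^D\big/\,n^{1-2^{-D}}$;

**(ii)** $\ O\big(\sqrt{\log(nb)/n}\big)$, already with depth one.

By (i), the exponent in Theorem 1 cannot be improved for fixed $D$, even with $2^{n^{o(1)}}$ bits per state. Taking $D=\lfloor\log_2\log_2n\rfloor-1$ shows that polynomial-size schemes lose $n^{1-o(1)}$ when the depth is unrestricted. By (ii), a constant ratio requires $b=2^{\Omega(n)}$.

**Corollary 1.** *(Proof in Appendix A.4.)* Fix integers $D\ge1$ and $c\ge5$. Over sparse two-action MDPs with depth at most $D$ and episodes of at most $n$ steps, the best approximation ratio that an $n^c$-bit scheme guarantees for all states and tasks is $\Theta(n^{1-2^{-D}})$.

## 5 Conclusion

Exact composition in deterministic MDPs is the case $D=0$ of a guarantee that holds at every depth. With sparse rewards, a maximum over single-goal values and a sum over fair values lose at most $n^{1-2^{-D}}$. For fixed $D$, no representation of polynomial size per state does better by more than a constant.

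The bounds are worst-case, and we report no experiments. The ratio becomes linear in $n$ once $D$ reaches $\log_2\log_2n$, and Theorem 2 shows that a nearly linear loss is then unavoidable. Two questions remain open. Our hard instances have exponentially many states, and we do not know whether polynomially many suffice. For MDPs with cycles we prove that fair tables exist, but give no efficient algorithm for finding them.

## A Proofs

### A.1 Fair tables and the composed policy

*Proof of Lemma 1.* Consider tables in the box $0\le F^\beta(s,g)\le v_g(s)+\beta$ for $s\notin\mathcal G$. Each $X^\beta_F(s)$ is compact and convex. We show that maximizing the product defines a continuous map from the box to itself.

*The map preserves the box.* Every $\ell\in\mathcal L_F(s')$ has $\ell(\{g\})\le v_g(s')$. Applying (2) along a plan gives $\ell(\{g\})\le v_g(s)$ for every $\ell\in\mathcal K_F(s)$. Taking $R=\{g\}$ shows that $z_g\le v_g(s)+\beta$ on $X^\beta_F(s)$. In particular, $z$ vanishes outside $\mathcal G^\beta_s$. Throughout the paper, fair tables are taken in this box.

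*The maximizer is unique.* Some action has $\kappa(s,a)=0$, so

$$0\in\mathcal K_F(s).\tag{7}$$

If $\beta>0$, this gives $\beta e_g\in X^\beta_F(s)$, where $e_g$ is the unit vector of $g$. If $\beta=0$, rewards are sparse. A greedy action in (2), with $\ell_{s'}(R)=v_g(s')\mathbf 1[g\in R]$, then gives $v_g(s)e_g\in X^0_F(s)$. By convexity, $X^\beta_F(s)$ contains a vector that is positive on $\mathcal G^\beta_s$. The maximizer is therefore positive there, and it is unique by strict concavity of the logarithm.

*The map is continuous.* Suppose $\|F-F'\|_\infty\le\eta$, and let $z\in X^\beta_F(s)$ have witness $y(R)-c$. Using the same convex weights with $F'$ gives a function $y'(R)-c$ in $\mathcal K_{F'}(s)$, with $y'\ge0$ and $\|y-y'\|_\infty\le\eta$. Put $z'_g=(z_g-\eta)^+$. Then $(z'_g-y'_g)^+\le(z_g-y_g)^+$, so $z'\in X^\beta_{F'}(s)$ by (6). By symmetry, the two feasible sets are within Hausdorff distance $\eta$. Berge's maximum theorem shows that the unique maximizer is continuous.

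Brouwer's theorem now gives a fixed point $F$. For $z\in X^\beta_F(s)$, the function

$$t\mapsto\sum_{g\in\mathcal G^\beta_s}\log\big((1-t)F^\beta(s,g)+tz_g\big)$$

has nonpositive derivative at $t=0$. This gives (4). ∎

*Proof of Lemma 2.* Let $W=\hat V_T-V^*_\varnothing$. Since $T$ is nonempty and $v_g\ge0$,

$$W(s)=\max_{\ell\in\mathcal L_F(s)}\ell(T),\tag{8}$$

and $W(g)=\mathbf 1[g\in T]$ at goals. Regard a greedy action as a plan of length one. The plan $u$ chosen by $\hat\pi$ at $s\notin\mathcal G$ satisfies

$$W(s)\le\mathbb E_u\Big[-\kappa(s,u)+\sum_{s'}P(s'\mid s,u)W(s')\Big].\tag{9}$$

If a goal $g\in T$ attains the maximum in (5), this follows from (2) and $v_g\le W$. Otherwise $W(s)\le\ell(T)$ for the witness $\ell$ that defines $\mu^\beta_s$. In that case (9) follows by applying (8) to each $\ell_{s'}$ in (3).

Let $t_k$ be the time at which the $k$-th plan ends, with $t_k=\tau$ after termination. Iterating (9) gives

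$$W(s)\le\mathbb E^{\hat\pi}_s\Big[-\sum_{t<t_k}\gamma^t\kappa(s_t,a_t)+\gamma^{t_k}W(s_{t_k})\Big].$$

As $W$ is bounded and $\kappa\ge0$, we get $C^{\hat\pi}(s)<\infty$. Hence $\hat\pi$ terminates almost surely if $\gamma=1$. Letting $k\to\infty$ yields $W(s)\le-C^{\hat\pi}(s)+\sum_{g\in T}y^{\hat\pi}_g(s)$, and (1) completes the proof. ∎

### A.2 The composition guarantee

*Proof of Theorem 1.* We begin with (iii). Fix $T$ and $\pi$, and define

$$w^k_g(s)=\mathbf 1[g\in T]\ \mathbb E^\pi_s\big[\gamma^\tau\,\mathbf 1[s_\tau=g,\ N\le k]\,\alpha_N\big].$$

We prove by induction on $k$ that, for every state $s$, some $\ell\in\mathcal L_F(s)$ satisfies

$$\ell(R)\ \ge\ \sum_{g\in R}w^k_g(s)-C^\pi(s)-\varepsilon\qquad\text{for all }R\subseteq\mathcal G.\tag{10}$$

Write $C=C^\pi(s)$ and $y_g=y^\pi_g(s)$.

▪ If $s$ is settled, then $N=0$ and $\alpha_0=1$. There is a goal $g\in T$ with $w^k(s)=y_ge_g$. By (1), the function $\ell(R)=v_g(s)\mathbf 1[g\in R]$ satisfies (10).

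▪ If $s$ is unsettled and $k=0$, then $w^0(s)=0$ and $\ell=0$ works. The same choice works whenever $C\ge1$, because $\sum_gw^k_g(s)\le1$.

▪ Suppose that $s$ is unsettled, $k\ge1$ and $C<1$. A deterministic step of $\pi$ preserves the set of reachable goals, so it leads to another unsettled state, which is not a goal. The first leg is therefore a fixed plan $u$. We have $C=\kappa(s,u)+\sum_{s'}P(s'\mid s,u)C^\pi(s')$, and $N$ is one more than the count started at the end of $u$. Put $z=\sum_{s'}P(s'\mid s,u)\,w^{k-1}(s')$, so that

$$z_g=\mathbf 1[g\in T]\ \mathbb E^\pi_s\big[\gamma^\tau\,\mathbf 1[s_\tau=g,\ N\le k]\,\alpha_{N-1}\big].$$

Insert the functions given by the induction hypothesis into (3). Since $\sum_{s'}P(s'\mid s,u)\le1$, we obtain $\tilde\ell\in\mathcal K_F(s)$ with $\tilde\ell(R)\ge z(R)-C-\varepsilon$ for all $R$.

By Definition 1 there is $\beta\in\mathcal B$ with $\beta\le C+\varepsilon\le\theta\beta$. By (7) and convexity, $\tilde\ell/\theta\in\mathcal K_F(s)$. Hence $z/\theta\in X^\beta_F(s)$. Write $x_g=F^\beta(s,g)$. Set $\lambda_g=z_g/(\theta nx_g)$ on $\mathcal G^\beta_s$ and $\lambda_g=0$ elsewhere. Lemma 1 gives

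$$\sum_g\lambda_g\le1,\qquad \frac{z_g}{\theta n}=\lambda_gx_g\quad\text{for all }g.$$

The weights satisfy $\alpha_N=\sqrt{\alpha_{N-1}/(\theta n)}$. The Cauchy–Schwarz inequality, the AM–GM inequality and (1) now give

$$w^k_g(s)\le\sqrt{\frac{z_g}{\theta n}\,y_g}=\sqrt{x_g\cdot\lambda_gy_g}\le\tfrac12x_g+\tfrac12\lambda_g\big(v_g(s)+C\big).\tag{11}$$

The function

$$\ell(R)=\tfrac12\big(x(R)-\beta\big)+\tfrac12\sum_g\lambda_gv_g(s)\mathbf 1[g\in R]$$

belongs to $\mathcal L_F(s)$, with any remaining weight placed on $0$. Summing (11) over $R$ gives

$$\sum_{g\in R}w^k_g(s)\le\ell(R)+\tfrac12\beta+\tfrac12C\le\ell(R)+C+\varepsilon.$$

This completes the induction.

Take $R=T$ in (10), use (8), and let $k\to\infty$. Since $N\le\tau$ on terminating trajectories, monotone convergence gives

$$\hat V_T(s)\ge V^*_\varnothing(s)-C^\pi(s)+\mathbb E^\pi_s\big[\gamma^\tau\alpha_N\mathbf 1[s_\tau\in T]\big]-\varepsilon.$$

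By (1), $V^*_\varnothing(s)-C^\pi(s)=V^\pi_\varnothing(s)$. Lemma 2 now proves (iii).

For (ii), let $\pi$ be an admissible optimal policy. A run of deterministic steps from an unsettled state cannot enter a goal. It also cannot revisit a state, since no goal would then be reachable. By the assumption on $L$, every leg that starts in an unsettled state ends with a random transition. Thus $N\le D$ and $\alpha_N\ge\alpha_D$, and (iii) applies with $\theta=1$ and $\varepsilon=0$.

For (i), let $s$ be settled for an optimal $\pi$. Choose $g\in T$ such that $\pi$ reaches no other goal of $T$ from $s$. Then

$$V^*_T(s)=V^\pi_{\{g\}}(s)\le V^*_{\{g\}}(s)\le\hat V_T(s)\le V^{\hat\pi}_T(s)\le V^*_T(s).\qquad∎$$

### A.3 Composition from solved tasks

*Proof of Proposition 1.* Name one goal $\bot$ and call the others *ordinary*. Let $t=\lfloor(n-1)/2\rfloor$ and $k=\lfloor\log_2m\rfloor+1$. We may assume $k\le t$, since the bound is otherwise trivial. The actions are $\mathcal G\cup\{\star\}$.

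For each set $T$ of $t$ ordinary goals, create states $(T,0)$ and $(T,1)$ with the following transitions.

- At both states, an action $g\notin T$ leads to the goal $g$.
- At both states, an action $g\in T$ leads to $g$ with probability $k/t$, and to $\bot$ otherwise.
- The action $\star$ leads from $(T,0)$ to $\bot$, and from $(T,1)$ to a uniform element of $T$.

For each action $j$, also create a state $s_{T,j}$ at which action $a$ leads to $(T,\mathbf 1[a=j])$. The depth is at most one, and $V^*_T(s_{T,j})=1$.

A uniformly random $T$ contains a given set of at least $k$ goals with probability at most $2^{-k}<1/m$. We can therefore fix $T$ containing no $R_i$ of size at least $k$.

If $R_i\not\subseteq T$, both $(T,0)$ and $(T,1)$ have value 1 for $R_i$. If $\varnothing\ne R_i\subseteq T$, both have value $k/t$, because $\star$ earns at most $|R_i|/t<k/t$. If $R_i=\varnothing$, both have value 0. So $Q^*_{R_i}(s_{T,j},a)$ does not depend on $j$, and neither does the distribution of the first action. For some $j$, the rule chooses $j$ with probability at most $1/(n+1)$. From $s_{T,j}$ it then earns at most $k/t+1/(n+1)$. ∎

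### A.4 The lower bound for arbitrary representations

The hard MDP has $D$ levels. At each level the desired goals are mixed with undesired ones, at positions given by a codeword that the state does not reveal. To keep all of them, the agent needs a password for that codeword. There are too many codewords for the current labels to list the passwords, and too many copies of the state for earlier labels to do so.

**Lemma 3.** For $h=1,\dots,D$, let $\mathcal P_h$ be a list of $M_h$ words of length $m_h$ over an abelian group of order $q_h$. Assume that

- $M_h\ge32D^2n^2b$ is a power of two;
- two different entries of $\mathcal P_h$ agree in at most $\delta_hm_h$ positions;
- $\sum_hq_hm_1\cdots m_h\le n-1$.

Then every $b$-bit scheme earns at most $\prod_h\delta_h+1/n$ on some instance of the kind described in Theorem 2.

*Proof.* Let $J$ be the power of two in $[4Dn,8Dn)$. Put $H=\sum_h\log_2(JM_h)$ and $K=4DnHb$.

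**The MDP.** Again let $\bot$ be one goal and call the others ordinary. We use three kinds of objects.

- A *$0$-block* is an ordinary goal, and an *$h$-block* is an $m_h$-tuple of $(h-1)$-blocks.
- An *$h$-board* is an array of $(h-1)$-blocks with $m_h$ rows and with columns indexed by the $h$-th group.
- An *$h$-filler* is such an array without column $0$.

No goal may occur twice in any of these objects, or in any tuple of them considered below. For an $h$-block $B$, an $h$-filler $Y$ and $p\in\mathcal P_h$, define the board $A=\mathrm{mix}(B,Y,p)$ by

$$A(i,p(i))=B(i),\qquad A(i,p(i)+e)=Y(i,e)\quad(e\ne0).$$

A *checkpoint* of level $h$ is any tuple $\xi=(A,Y_{h-1},\dots,Y_1,\nu)$ consisting of an $h$-board, one filler of each lower level, and a copy number $\nu\in[K]$. Each checkpoint $\xi$ of level $h$ and each entry $p\in\mathcal P_h$ have a *password* $\sigma(\xi,p)\in[J]$.

The non-goal states are pairs consisting of a checkpoint, say of level $h$, and a binary string shorter than $\log_2(JM_h)$. A checkpoint is entered with the empty string, and each of the two actions appends one bit. A completed string encodes first a number $j\in[J]$ and then an entry $p'\in\mathcal P_h$. The action that completes the string has the following effect.

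- If $j\ne\sigma(\xi,p')$, the agent moves to $\bot$.
- Otherwise a uniform row $i$ is drawn, and we set $B=A(i,p'(i))$. If $h=1$, the agent moves to the goal $B$. If $h>1$, it moves to the checkpoint $(\mathrm{mix}(B,Y_{h-1},p),Y_{h-2},\dots,Y_1,\nu')$, for independent uniform $p\in\mathcal P_{h-1}$ and $\nu'\in[K]$.

The depth is at most $D$, and episodes have at most $H$ steps. The state set does not depend on $\sigma$.

**A random instance.** Draw the following independently and uniformly:

- all passwords;
- a tuple $(B_D,Y_D,\dots,Y_1)$ consisting of a $D$-block and one filler of each level;
- for each $h$, a row $i_h\in[m_h]$, an entry $p_h\in\mathcal P_h$ and a copy number $\nu_h\in[K]$.

Define

$$B_{h-1}=B_h(i_h),\qquad\bar\xi_h=(\mathrm{mix}(B_h,Y_h,p_h),Y_{h-1},\dots,Y_1),\qquad\xi_h=(\bar\xi_h,\nu_h).$$

The initial state is $\xi_D$, and $T$ is the set of goals in $B_D$. A policy that knows $\sigma$ can select the blocks contained in $T$ at every level, so the optimal value is 1.

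For each fixed value of $p_h$, the law of $\bar\xi_h$ is invariant under permutations of the ordinary goals. These permutations act transitively on tuples of this shape, so the law is uniform. Consequently,

$$p_h\text{ is independent of }\bar\xi_h.\tag{12}$$

By averaging, it suffices to bound the success probability on this random instance with all coins of the scheme fixed.

**A virtual run.** Show the agent the checkpoints $\xi_D,\dots,\xi_1$ in turn, regardless of its answers, and let it complete a string $(j_h,p'_h)$ at each. It sees the true labels throughout. Its behaviour on impossible histories is defined in any fixed way.

Couple the real episode to this run by using the same draws $i_h,p_h,\nu_h$. The two agree as long as $j_h=\sigma(\xi_h,p'_h)$ and $p'_h(i_h)=p_h(i_h)$. If the first equality fails, the real episode ends at $\bot$. If only the second fails, the selected block belongs to $Y_h$. Every goal still reachable is then $\bot$ or lies in a filler, and so is not in $T$. Success therefore implies $\bigcup_h\mathcal E_h\cup\bigcap_h\mathcal D_h$, where

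$$\mathcal E_h=\{j_h=\sigma(\xi_h,p_h)\},\qquad\mathcal D_h=\{p'_h\ne p_h,\ p'_h(i_h)=p_h(i_h)\}.$$

Here $p'_h\ne p_h$ means that they are different entries of the list. The row $i_h$ is independent of the pair $(p_h,p'_h)$ together with the events $\mathcal D_{h+1},\dots,\mathcal D_D$. Hence $\Pr(\bigcap_h\mathcal D_h)\le\prod_h\delta_h$. It remains to show that $\Pr(\mathcal E_h)\le1/(Dn)$.

**Guessing a password.** Fix $h$ and condition on $\bar\xi_h=\bar\xi$. Let $\omega$ collect all the draws except $\sigma$ and $\nu_h$. For each $p\in\mathcal P_h$, sample $\omega_p$ from the law of $\omega$ given $\bar\xi_h=\bar\xi$ and $p_h=p$, independently of $\sigma$. Let $Z$ count the pairs $(p,\nu)$ for which the virtual run with draws $(\omega_p,\nu,\sigma)$ has $j_h=\sigma((\bar\xi,\nu),p)$. By (12),

$$\Pr(\mathcal E_h\mid\bar\xi_h=\bar\xi)=\frac{\mathbb EZ}{KM_h}.$$

Fix all the $\omega_p$. The $KM_h$ guesses $j_h$ can be computed by simulating the agent from the following data:

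- for each $p$, the sequence of at most $H$ labels read before level $h$, which does not depend on $\nu$;
- for each $\nu$, the labels of the $J-1$ states with checkpoint $(\bar\xi,\nu)$ and a string shorter than $\log_2J$.

These data fit in $\Lambda=M_hHb+KJb$ bits. For each fixed value $\zeta\in\{0,1\}^\Lambda$, the simulation produces fixed guesses for $KM_h$ distinct passwords. The number $Z_\zeta$ of correct guesses is binomial with parameters $KM_h$ and $1/J$. Thus

$$\mathbb E\,2^{Z_\zeta}=(1+1/J)^{KM_h}\le2^{2KM_h/J}.$$

Since $Z\le\max_\zeta Z_\zeta$, Jensen's inequality gives

$$\mathbb EZ\le\log_2\sum_\zeta\mathbb E\,2^{Z_\zeta}\le\Lambda+\frac{2KM_h}J.$$

Therefore

$$\Pr(\mathcal E_h)\le\frac{Hb}K+\frac{Jb}{M_h}+\frac2J\le\frac1{4Dn}+\frac1{4Dn}+\frac1{2Dn}=\frac1{Dn}.\qquad∎$$

*Proof of Theorem 2.* The hypothesis gives $\sqrt n\ge2^{2^D}\ge4D$, so $n^4b\ge32D^2n^2b$.

(i) Put $n_0=(n-1)/D$, which satisfies $n_0\ge n/(2D)\ge\sqrt n$. Let $q_h=m_h$ be the largest power of two not exceeding $n_0^{2^{-h}}$. Then $q_h\ge2$ and $\log q_h\ge2^{-h-2}\log n$. Moreover,

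$$q_hm_1\cdots m_h=q_h^2\,q_1\cdots q_{h-1}\le n_0^{2^{1-h}}n_0^{1-2^{1-h}}=n_0,$$

so the third condition of Lemma 3 holds.

Let $d_h=\lfloor\log(n^4b)/\log q_h\rfloor$. Let $\mathcal P_h$ list the evaluation vectors of all polynomials of degree at most $d_h$ over $\mathbb F_{q_h}$, with one entry per polynomial. Then $M_h=q_h^{d_h+1}>n^4b$, and we may take $\delta_h=d_h/q_h$. Write $\lambda=4+\log_nb$, so that $d_h\le2^{h+2}\lambda$. We obtain

$$\prod_hd_h\le2^{D(D+5)/2}\lambda^D,\qquad\prod_hq_h\ge2^{-D}n_0^{1-2^{-D}}\ge4^{-D}n^{1-2^{-D}}.$$

Hence $\prod_h\delta_h\le2^{5D^2}\lambda^D/n^{1-2^{-D}}$. Adding $1/n$ at most doubles this bound.

(ii) Apply Lemma 3 with one level. Let $k=\lceil\log_2(n^4b)\rceil$ and $q=\lfloor\sqrt{(n-1)/(3k)}\rfloor$. If $q<2$, the claim is trivial. Otherwise consider words of length $3qk$ over $\mathbb Z_q$. By the Chernoff bound, a fraction at most $e^{-k}$ of them agree with a given word in $6k$ or more positions. Greedy selection therefore gives $2^k$ words with $\delta_1=2/q$. Since $3kq^2\le n-1$, Lemma 3 yields the bound $2/q+1/n=O(\sqrt{\log(nb)/n})$. ∎

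*Proof of Corollary 1.* For $b=n^c$, the instances of Theorem 2(i) have episodes of length $O(\log n)$. They belong to the stated class for large $n$, which proves the lower bound on the ratio.

For the upper bound, apply Theorem 1(ii) with $L=n$. We must encode the composed policy in finitely many bits. Instead of sampling from $\mu^0_s$, choose among its at most $n+2$ components the one whose function (3) is largest at $T$. Inequality (9) is preserved, so the guarantee is unchanged.

The decision at $s$ is now determined by $O(n^2)$ comparisons between affine functions of the indicator vector of $T$. Each comparison is a threshold function on $\{0,1\}^n$, and there are only $2^{O(n^2)}$ such functions (Cover, 1965). The comparisons, plans and greedy actions thus fit in $O(n^4)$ bits per state, which is at most $n^c$ for large $n$. ∎
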